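\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Lag}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A Sharp Damping Criterion for Primal--Dual Dynamics\\ to Shadow the Subgradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex--concave functions on Hilbert spaces that have a saddle point and are uniformly concave in the dual variable, with modulus \(\phi(r)=r^2\gamma(r)\) for a positive nondecreasing \(\gamma\). No smoothness, rank condition, or primal uniqueness is assumed. For the saddle flow and its exact resolvent iteration, we prove that the primal orbits of all such problems asymptotically shadow the subgradient flow of the primal objective, uniformly over the infinite future, if and only if
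\(\int_0^1 r\log^+(1/\gamma(r))\,dr<\infty\).
Under this condition the error bound is independent of the dimension, and all orbits converge in norm exactly when all subgradient trajectories do. Otherwise, an infinite-dimensional example violates both conclusions. For every \(\gamma\), the last dual state satisfies \(\phi(c\norm{y(t)-y_*})=o(1/t)\) with an absolute \(c>0\). An explicit form of this estimate gives rank-free identification deadlines for \(\ell^1\) penalties under strict dual margins. For bilinear coupling, the positive results also cover the primal--dual hybrid gradient and Douglas--Rachford methods, without relaxation, at every admissible constant step.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 90C25; Secondary 34G25, 47H05, 47H20, 65K05.

\section{Introduction}\label{sec:intro}

The LASSO \cite{Tibshirani} and many other nonsmooth problems are often solved through a saddle formulation. The resulting dynamics are simple to write down, but they are not descent methods. They can oscillate, and the objective can increase along them. We ask when their primal component nevertheless behaves like steepest descent.

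Our starting point is the work of Saoud \cite{Saoud} on the finite-dimensional inclusion
\begin{equation}\label{lasso}
\dot x+\lambda\partial\norm{x}_1\ni-B^\top y,\qquad \dot y=Bx-b-\gamma y
\end{equation}
and its exact resolvent iteration. Only the dual variable is damped. By adding a Bregman remainder and a cross term to the squared distance, Saoud shows that this damping makes the whole state converge, without rank assumptions. His decay rates and eventual identification deadlines require restricted injectivity.

We replace the Lagrangian of \eqref{lasso} by a general convex--concave function \(\Lag(x,y)\) on Hilbert spaces, assumed to have a saddle point \((x_*,y_*)\). We also replace the constant \(\gamma\) by a positive nondecreasing \emph{damping profile} \(\gamma(r)\), which measures the concavity of \(\Lag(x,\cdot)\) at distance \(r\). The profile may tend to zero as \(r\downarrow0\). This covers every uniformly smooth regression loss. The primal objective is \(P(x)=\sup_y\Lag(x,y)\), and \(S_h\) denotes the semigroup of \(\dot w\in-\partial P(w)\). We say that a primal orbit \emph{shadows the subgradient flow} if
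\begin{equation}\label{shadow}
\lim_{t\to\infty}\ \sup_{h\ge0}\norm{x(t+h)-S_hx(t)}=0 .
\end{equation}
This is the almost-orbit property of Miyadera and Kobayasi \cite{MK}.

Subgradient trajectories converge weakly when a minimizer exists, and in norm when \(P\) is even \cite{Bruck}. Baillon showed that norm convergence can fail \cite{Baillon}. G\"uler transferred this failure to the proximal point method by comparing the two dynamics on an infinite horizon \cite{Guler}. Alvarez and Peypouquet developed a general theory of such transfers \cite{AP}. Its standard applications compare an evolution with a discretization or a summable perturbation of the same operator. In \eqref{shadow}, the two dynamics have different generators and different state spaces. Douglas--Rachford splitting can also fail to converge in norm \cite{BuiCombettes}.

Saddle dynamics are usually related to descent on \(P\) by making the dual variable fast. Classical singular perturbation results on an infinite interval need smoothness and uniform asymptotic stability \cite{Hoppensteadt}. Lin, Jin, and Jordan use separated step sizes to find approximate stationary points of \(P\) for smooth \(\Lag\) \cite{LJJ}. Without separation, invariance arguments give convergence in finite dimensions under one-sided strictness \cite{Goebel}, but no rate.

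For general saddle problems, the last iterate can be slower than the average \cite{Golowich}. Davis and Yin study splitting when one term is strongly convex or has a Lipschitz gradient. For the corresponding squared error, their Theorem~2.1 in \cite{DavisYin} gives \(o(1/k)\) at the best iterate and \(o(1/\sqrt k)\) at the last one. They ask whether the first rate holds for the whole sequence. Last-iterate objective bounds in the Lipschitz-gradient case appear in \cite[Theorem~3.2]{DavisYin}, under a step restriction, and in the recent work of Liu and Hu \cite{LiuHu}. For identification of active constraints, D\'iaz, Izquierdo Lehmann, Lu, and Yang give nonasymptotic bounds in terms of a metric subregularity modulus \cite{Diaz}.

Our main result is that the flow and the resolvent iteration satisfy \eqref{shadow}, for all problems with profile \(\gamma\), if and only if
\begin{equation}\label{log}
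\int_0^1 r\log^+\frac1{\gamma(r)}\,dr<\infty
\end{equation}
(Corollary~\ref{cor:iff}). Every power profile satisfies \eqref{log}, and \(\exp(-r^{-\kappa})\) satisfies it exactly when \(\kappa<2\). No separation of time scales is imposed. Theorem~\ref{thm:shadow} bounds the shadowing error using only the profile, the step, and the initial distance to a saddle point. In finite dimensions the orbits converge, so the content of that theorem lies in this uniformity.

The bound also holds for the primal--dual hybrid gradient method (PDHG) and for Douglas--Rachford splitting, with constant steps and no relaxation. Hence, under \eqref{log}, norm convergence from every starting point is a property of \(P\) alone. It does not depend on the saddle representation, on the step, or on which of these methods is used (Corollary~\ref{cor:strong}). When \eqref{log} fails, Theorem~\ref{thm:counter} gives a bilinear problem whose subgradient trajectories all converge in norm, while a saddle orbit does not.

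The proof extends Saoud's combination of a Bregman remainder and a cross term to time windows of arbitrary length (Theorem~\ref{thm:window}). Earlier iterates serve as comparison points, as in last-iterate analyses of subgradient methods \cite{ShamirZhang}. The resulting inequality controls the oscillation of the full state by the mean square dual error. For every profile, it gives a last-iterate dual rate (Theorem~\ref{thm:rate}) and identification deadlines under strict margins (Corollary~\ref{cor:ident}). In particular, it answers the question of Davis and Yin for the unrelaxed Douglas--Rachford method at every step size.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lyap} contains the Lyapunov estimate and its last-iterate consequences. Section~\ref{sec:shadow} proves that \eqref{log} is sufficient, and Section~\ref{sec:counter} proves that it is necessary. Section~\ref{sec:concl} records the scope of the results.

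\section{Problem setting and preliminaries}\label{sec:prelim}

Let \(X\) and \(Y\) be nonempty convex subsets of real Hilbert spaces \(\mathcal X\) and \(\mathcal Y\), and let \(\Lag:X\times Y\to\R\). We assume that the functions \(\Lag(\cdot,y)\) and \(-\Lag(x,\cdot)\), extended by \(+\infty\), are convex and lower semicontinuous. For \(Z=(x,y)\in X\times Y\), put
\[
A(Z)=\partial\Lag(\cdot,y)(x)\times\partial(-\Lag(x,\cdot))(y).
\]
This operator is maximal monotone \cite{Rockafellar}. Throughout, we assume that it has a zero \(Z_*=(x_*,y_*)\). The function \(P=\sup_{y\in Y}\Lag(\cdot,y)\) is then proper, convex, and lower semicontinuous, with minimum \(P(x_*)=\Lag(Z_*)\). We write \(p=P-P(x_*)\).

\begin{definition}[Damping profile]\label{def:profile}
Let \(\gamma:(0,\infty)\to(0,\infty)\) be nondecreasing, and put \(\phi(r)=r^2\gamma(r)\), \(\phi(0)=0\). The function \(\Lag\) has \emph{profile} \(\gamma\) if, for all \((a,e)\in A(x,y)\) and \(y'\in Y\),
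\begin{equation}\label{profile}
\Lag(x,y')\le\Lag(x,y)-\ip e{y'-y}-\tfrac12\phi(\norm{y'-y}).
\end{equation}
\end{definition}

From now on, \(\Lag\) has profile \(\gamma\). The function \(\phi\) is strictly increasing, and for \(\rho\ge0\) and \(r>0\),
\begin{equation}\label{elem}
\rho^2\le r^2+\frac{\phi(\rho)}{\gamma(r)},\qquad
\phi(\rho)\ge\gamma(r)(\rho-r)_+^2 .
\end{equation}

The \emph{bilinear case} is \(\Lag(x,y)=g(x)+\ip y{Bx}-F(y)\), where \(B\) is bounded and \(g,F\) are proper, convex, and lower semicontinuous. Then \(P=g+F^*\circ B\). A profile exists whenever the loss \(F^*\) is uniformly smooth. If \(\nabla F^*\) is \(\alpha\)-H\"older continuous, \(0<\alpha\le1\), one can take \(\phi(r)=cr^{1+1/\alpha}\) \cite[Section~3.5]{Zalinescu}. System \eqref{lasso} has a constant profile.

The \emph{flow} is the contraction semigroup of \(\dot Z\in-A(Z)\) on \(\overline{\dom A}\). For \(s>0\), we also consider
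\begin{equation}\label{iter}
M(Z^{k-1}-Z^k)\in sA(Z^k),\qquad
M=\begin{pmatrix}I&N^*\\N&I\end{pmatrix},
\end{equation}
in two cases. The choice \(N=0\) is the \emph{exact resolvent iteration}. In the bilinear case with \(s\norm B\le1\), the choices \(N=-sB\) and \(N=sB\) give the two orderings of \emph{PDHG} \cite{CP,HeYuan}:
\[
\begin{aligned}
x^k&=\prox_{sg}(x^{k-1}-sB^*y^{k-1}),&
y^k&=\prox_{sF}(y^{k-1}+sB(2x^k-x^{k-1}));\\
y^k&=\prox_{sF}(y^{k-1}+sBx^{k-1}),&
x^k&=\prox_{sg}(x^{k-1}-sB^*(2y^k-y^{k-1})).
\end{aligned}
\]
Unequal steps reduce to equal ones by rescaling \(y\), which preserves \eqref{log}. For \(B=I/s\) and \(F=f^*(\cdot/s)\), these are the two orderings of Douglas--Rachford splitting for \(P=f+g\), with arbitrary step \(s\).

An \emph{orbit} is a trajectory of any of these dynamics. For an iteration, we put \(\T=\{0,s,2s,\dots\}\) and \(Z(ks)=Z^k\). For the flow, we put \(\T=[0,\infty)\), \(s=0\), and \(N=0\). Since \(\norm N\le1\), the seminorm \(\norm Z_M=\ip{MZ}Z^{1/2}\) satisfies
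\begin{equation}\label{seminorm}
\max\{\norm{x+N^*y},\norm{Nx+y}\}\le\norm Z_M\le\norm x+\norm y .
\end{equation}
We write \(v=y-y_*\). The letter \(D\) denotes any positive number with \(D\ge\norm{Z(0)-Z_*}_M\), and \(C\) denotes absolute constants.

\begin{remark}[Reduction to unit steps]\label{rem:reduce}
Replacing \((\Lag,\gamma,t)\) by \((s\Lag,s\gamma,t/s)\) reduces \eqref{iter} to \(s=1\). As \(s\downarrow0\), resolvent orbits starting in \(\overline{\dom A}\) converge to the flow, uniformly on bounded time intervals \cite{CL}. We therefore prove the estimates for \(s=1\) and pass to the limit for the flow.
\end{remark}

For \(s=1\) and \(k\ge1\), set \(W^k=(a^k,e^k)=M(Z^{k-1}-Z^k)\) and
\[
\Lambda_k=\Lag(Z^k)-\Lag(Z_*)+\ip{e^k}{v^k}.
\]
For the Lagrangian of \eqref{lasso}, this is the Bregman remainder used in \cite{Saoud} plus \(\gamma\norm{v^k}^2/2\). Also set \(E_k=\frac12\norm{Z^k-Z_*}_M^2\) for \(k\ge0\).

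\begin{lemma}[Basic estimates]\label{lem:basic}
Let \(s=1\), \(k,l\ge1\), and \(z\in\dom P\). If \(\tilde Z\) is another orbit of the same iteration, then
\begin{equation}\label{nonexp}
\max\{\norm{Z^k-\tilde Z^k}_M,\ \tfrac13\norm{y^k-\tilde y^k}\}
\le\norm{Z^{k-1}-\tilde Z^{k-1}}_M .
\end{equation}
Moreover,
\begin{gather}
\Lambda_l-\Lambda_k\le\ip{W^l}{Z^l-Z^k}+\ip{e^l}{v^k}-\ip{e^k}{v^l},\label{two}\\
0\le\Lambda_k\le E_{k-1}-E_k,\qquad \phi(\norm{v^k})\le E_{k-1}-E_k,\label{diss}\\
\tfrac12\norm{Z^k-(z,y_*)}_M^2-\tfrac12\norm{Z^{k-1}-(z,y_*)}_M^2\le p(z)-\Lambda_k .\label{evi}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: two orbits.}
With \(U^k=Z^k-\tilde Z^k\), monotonicity gives \(\ip{M(U^{k-1}-U^k)}{U^k}\ge0\), hence \(\norm{U^k}_M\le\norm{U^{k-1}}_M\). For \(N=0\), this also bounds the dual difference. For PDHG, use the explicit updates, nonexpansiveness of proximal maps, and \eqref{seminorm}.

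\emph{Step 2: two points.}
Convexity and \eqref{profile} give
\[
\Lag(Z^l)+\ip{a^l}{x^k-x^l}\le\Lag(x^k,y^l)
\le\Lag(Z^k)-\ip{e^k}{v^l-v^k}-\tfrac12\phi(\norm{v^l-v^k}).
\]
Rearranging gives \eqref{two}, with the additional term \(-\frac12\phi(\norm{v^l-v^k})\) on the right. The calculation remains valid when either pair \((Z,W)\) is replaced by \((Z_*,0)\). Therefore
\[
\tfrac12\phi(\norm{v^k})\le\Lambda_k\le\ip{W^k}{Z^k-Z_*}-\tfrac12\phi(\norm{v^k}).
\]

\emph{Step 3: distances.}
For every \(Z\), expanding the squares gives
\begin{equation}\label{three}
\ip{W^k}{Z^k-Z}\le\tfrac12\norm{Z^{k-1}-Z}_M^2-\tfrac12\norm{Z^k-Z}_M^2 .
\end{equation}
The choice \(Z=Z_*\) proves \eqref{diss}. For \(Z=(z,y_*)\), the left side is at least \(\Lag(Z^k)-\Lag(z,y^k)+\ip{e^k}{v^k}\ge\Lambda_k-p(z)\). This proves \eqref{evi}.
\end{proof}

We use the following facts from \cite[Chapter~III]{Brezis}. The maps \(S_h\) are nonexpansive on \(\overline{\dom P}\). Along every trajectory \(w\), both \(p(w)\) and \(\norm{\dot w}\) tend to zero. If \(w\) starts in \(\dom P\), then \(w\) and \(p(w)\) are absolutely continuous on bounded intervals, and almost everywhere
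\begin{equation}\label{gf}
\frac d{d\tau}p(w)=-\norm{\dot w}^2,\qquad
\ip{\dot w}{w-z}\le p(z)-p(w)\quad(z\in\dom P).
\end{equation}

Our examples need a function with a prescribed profile and little excess curvature.

\begin{lemma}[A model damping term]\label{lem:model}
Put \(\Gamma(\rho)=4\int_1^2\gamma(4u\rho)\,du\) and \(\Psi(y)=\int_0^{\norm y}\rho\,\Gamma(\rho)\,d\rho\). Then \(\Psi\) is convex and continuously differentiable, and
\[
\Psi(y')-\Psi(y)-\ip{\nabla\Psi(y)}{y'-y}\ge\tfrac12\phi(\norm{y'-y}),\qquad
\Psi(y)\le2\gamma(8\norm y)\norm y^2\quad(y\ne0).
\]
\end{lemma}

\begin{proof}
The function \(\Gamma\) is continuous and nondecreasing, with \(4\gamma(4\rho)\le\Gamma(\rho)\le4\gamma(8\rho)\). This gives the upper bound and \(\nabla\Psi(y)=\Gamma(\norm y)y\). Parametrize the line through \(y\ne y'\) by arc length as \(y_\sigma\), with \(y_0\) closest to the origin. The derivative of \(\Psi(y_\sigma)\) is \(\sigma\Gamma(\norm{y_\sigma})\), and \(\Gamma(\norm{y_\sigma})\) is nondecreasing in \(|\sigma|\). The distributional second derivative is therefore at least \(\Gamma(\norm{y_\sigma})\). With \(\delta=\norm{y'-y}\), this is at least \(4\gamma(\delta)\) outside an interval of length \(\delta/2\). Taylor's formula bounds the remainder below by \(4\gamma(\delta)\int_0^{\delta/2}u\,du=\phi(\delta)/2\).
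\end{proof}

\section{Lyapunov analysis and last-iterate convergence}\label{sec:lyap}

A degenerate profile gives little control of the velocity, because small fast oscillations are almost undamped. We work with displacements over windows instead. Let \(s=1\), and define
\[
\delta_n(k)=\norm{Z^{k+n}-Z^k}_M,\qquad \omega_n(k)=\max_{0\le u\le n}\delta_u(k).
\]
Both are nonincreasing in \(k\), by \eqref{nonexp}. For an integer \(m\ge1\), put
\[
R(m)=\omega_m(m),\qquad \mathcal E(m)=E_m-E_{4m},\qquad
V(m)^2=\frac1m\sum_{m<k\le4m}\norm{v^k}^2,
\]
and \(H(m)^2=\mathcal E(m)+R(m)^2\). Then \(R(m)\le2D\) and \(H(m)\le3D\). By \eqref{elem} and \eqref{diss},
\begin{equation}\label{Vbound}
V(m)^2\le3r^2+\frac{\mathcal E(m)}{m\gamma(r)}\qquad(r>0).
\end{equation}

\begin{theorem}[Composite dissipation over a window]\label{thm:window}
Let \(s=1\) and \(\pi^k=Nx^k+y^k\). For \(k,n\ge1\), define
\[
Q_k=\sum_{l=k+1}^{k+n}\ip{\pi^{l-1}-\pi^{k-1}}{v^l},\qquad
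G_k=\sum_{u=0}^{n-1}(n-u)\Lambda_{k+u}+Q_k .
\]
Then
\begin{equation}\label{window}
G_{k+1}-G_k\le-\tfrac14\delta_n(k)^2+\norm{y^{k+n+1}-y^k}^2 .
\end{equation}
Consequently, for \(1\le n\le m\) and \(4m\le k\le5m\),
\begin{align}
\omega_n(4m)&\le\frac{2n}mH(m)+20V(m),\label{osc}\\
R(k)^2&\le\tfrac{25}{32}R(m)^2+100\,\mathcal E(m)+10^4V(m)^2 .\label{rec}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: cancellation.}
We have \(e^k=\pi^{k-1}-\pi^k\). Sum \eqref{two} over \(l=k+1,\dots,k+n\), and use \eqref{three} at index \(l\) with \(Z=Z^k\). This gives
\[
\tfrac12\delta_n(k)^2\le\sum_{l=k+1}^{k+n}(\Lambda_k-\Lambda_l)
+\sum_{l=k+1}^{k+n}\ip{\pi^k-\pi^{k-1}}{v^l}-\ip{\pi^{k+n}-\pi^k}{v^k}.
\]
The first sum equals \((G_k-Q_k)-(G_{k+1}-Q_{k+1})\). The second equals
\[
Q_k-Q_{k+1}+\ip{\pi^{k+n}-\pi^k}{v^{k+n+1}}.
\]
By \eqref{seminorm}, \(\norm{\pi^{k+n}-\pi^k}\le\delta_n(k)\). Hence
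\[
\tfrac12\delta_n(k)^2\le G_k-G_{k+1}+\delta_n(k)\norm{y^{k+n+1}-y^k},
\]
and Young's inequality proves \eqref{window}.

\emph{Step 2: averaging the endpoints.}
Let \(n\le m\) and \(m<i\le2m\). Sum \eqref{window} over \(i\le k<i+m\). Since \(\Lambda\ge0\) and \(\delta_n\) is nonincreasing,
\[
\tfrac m4\delta_n(4m)^2\le(G_i-Q_i)+|Q_i|+|Q_{i+m}|+4mV(m)^2 .
\]
Now average over \(i\). By \eqref{diss}, the mean of \(G_i-Q_i\) is at most \(n^2\mathcal E(m)/m\). For \(k>m\), we have \(|Q_k|\le R(m)\sum_{l=k+1}^{k+n}\norm{v^l}\). Thus
\[
\frac1m\sum_{m<k\le3m}|Q_k|\le\frac nmR(m)\sum_{m<l\le4m}\norm{v^l}\le\sqrt3\,nR(m)V(m).
\]
Multiply by \(4/m\) and use \(4\sqrt3\,\xi\zeta\le\xi^2/32+384\zeta^2\). We obtain
\begin{equation}\label{master}
\delta_n(4m)^2\le\frac{n^2}{m^2}\Bigl(4\mathcal E(m)+\tfrac1{32}R(m)^2\Bigr)+400V(m)^2 .
\end{equation}

\emph{Step 3: oscillations.}
The right side of \eqref{master} is nondecreasing in \(n\), so it also bounds \(\omega_n(4m)^2\). This proves \eqref{osc}. For \(4m\le k\le5m\), monotonicity and the triangle inequality give \(R(k)\le\omega_{5m}(4m)\le5\omega_m(4m)\). This proves \eqref{rec}.
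\end{proof}

Summing \eqref{diss} shows that \(\phi(\norm{v^l})\le D^2/(2k)\) for some \(l\le k\). The next theorem gives the same bound, up to absolute constants, at the last iterate.

\begin{theorem}[Last-iterate dual rate for every profile]\label{thm:rate}
Every orbit satisfies
\begin{equation}\label{rate}
\phi\Bigl(\frac{\norm{y(t)-y_*}}{140}\Bigr)\le\frac{24D^2}t\qquad(t\in\T,\ t>0),
\end{equation}
and the left side is \(o(1/t)\) as \(t\to\infty\). Every orbit of the flow converges weakly to a saddle point.
\end{theorem}

\begin{proof}
\emph{Step 1: a local bound.}
Let \(s=1\), \(k\ge5\), and \(m=\lfloor(k-1)/4\rfloor\), so that \(4m<k\le8m\). Put \(r=\norm{v^k}/137\) and \(h=\max\{H(m),\norm{v^k}\}\). We claim that
\begin{equation}\label{local}
\phi(r)\le Dh/m .
\end{equation}
Suppose otherwise; then \(r>0\). Since \(\mathcal E(m)\le Dh\), inequality \eqref{Vbound} gives \(V(m)\le2r\). Let \(n=\max\{1,\lfloor mr/h\rfloor\}\). Then \(n\le m\) and \(r\le2nh/m\), so \eqref{osc} yields
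\[
\omega_n(k-1)\le2nh/m+40r\le82nh/m .
\]
By \eqref{diss},
\[
\sum_{l=k}^{k+n-1}\phi(\norm{v^l})\le E_{k-1}-E_{k-1+n}\le D\,\omega_n(k-1).
\]
Hence some \(l\) in this range satisfies \(\phi(\norm{v^l})\le82Dh/m<82\phi(r)<\phi(10r)\). Thus \(\norm{v^l}\le10r\). If \(n=1\), then \(l=k\). If \(n>1\), then \(nh/m\le r\), and \eqref{nonexp} gives \(\norm{v^l-v^k}\le3\omega_n(k-1)\le126r\). In both cases \(\norm{v^k}\le136r\), a contradiction.

\emph{Step 2: the iterations.}
By \eqref{nonexp}, \(\norm{v^k}\le3D\), so \(h\le3D\). Thus \eqref{local} gives \eqref{rate} with \(137\) in place of \(140\). For \(k\le4\), use \eqref{diss}. In particular, \(v^k\to0\).

Since \(E_k\) converges, \(\mathcal E(m)\to0\). Then \(V(m)\to0\), because \(r\) is arbitrary in \eqref{Vbound}. Taking upper limits in \eqref{rec} gives \(R(m)\to0\). Therefore \(h\to0\) in \eqref{local}, which proves the little-\(o\) statement.

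\emph{Step 3: the flow.}
Define \(R,\mathcal E,V,H\) for the flow by the same formulas, with real \(m>0\) and an integral in \(V\). By Remark~\ref{rem:reduce}, they are the limits of their discrete counterparts. Thus \eqref{Vbound}, \eqref{rec}, and \eqref{local} pass to the limit. Replacing \(137\) by \(140\) allows for discontinuities of \(\phi\). Step~2 now applies without change.

Finally, \(R(t)\to0\) gives \(Z(t+\tau)-Z(t)\to0\) for each \(\tau>0\). By the demiclosedness principle, every weak cluster point is fixed by the semigroup and hence is a zero of \(A\). Fej\'er monotonicity and Opial's lemma give weak convergence; see \cite{BC} for these standard facts.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
For the flow, \eqref{rate} is optimal up to its two constants, for every profile. Take \(\Lag(x,y)=\beta xy-\Psi(y)\) on \(\R^2\), with \(\beta=2\Psi'(r)\), and start at \((1,r)\), where \(0<r\le1\). Since \(\Psi'(2r)\ge\beta\), we have \(r\le y\le2r\) as long as \(x\ge1/2\). This lasts at least \(1/(4\beta r)\ge2/\phi(8r)\). At \(t=2/\phi(8r)\), we obtain \(\phi(8|y(t)|)\ge D^2/t\) with \(D^2=2\).
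\end{remark}

\begin{remark}[Douglas--Rachford splitting]\label{rem:DR}
Suppose \(0\in\partial f(u_*)+\partial g(u_*)\). Let \(u^k\) be the output of \(\prox_{sf}\) in the unrelaxed method, for either ordering and any \(s>0\). If \(\nabla f\) is \(\alpha\)-H\"older continuous, then \(y^k=s\nabla f(u^k)\), and Theorem~\ref{thm:rate} gives
\[
\norm{\nabla f(u^k)-\nabla f(u_*)}^{1+1/\alpha}=o(1/k).
\]
By Moreau's identity, the same method arises from \(\Lag(x,y)=g^*(-x/s)+\ip yx/s-f(y)\), now with \(y^k=u^k\). If \(f\) is strongly convex, it follows that \(\norm{u^k-u_*}^2=o(1/k)\). This and the case \(\alpha=1\) give the whole-sequence rates asked about after \cite[Theorem~2.1]{DavisYin}, for the unrelaxed method.
\end{remark}

Combining \eqref{rate} with the coordinate shrinkage argument of \cite{Saoud} gives deadlines for general losses.

\begin{corollary}[Rank-free identification deadlines]\label{cor:ident}
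In the bilinear case, let \(\mathcal X\) be \(\R^d\) or \(\ell^2\), and let \(g=\lambda\norm\cdot_1\). Suppose the column \(B_i\) is nonzero and \(\eta_i=\lambda-|\ip{B_i}{y_*}|>0\). Then every orbit satisfies \(x_i(t)=0\) for all \(t\in\T\) with
\[
t\ge\frac{24D^2}{\phi\bigl(\eta_i/(840\norm{B_i})\bigr)}+\frac{2D}{\eta_i}+2s .
\]
\end{corollary}

\begin{proof}
Let \(s>0\), and let \(k_0\) be the first index for which \(k_0s\) is at least the first term. By \eqref{rate}, \(\norm{B_i}\norm{v^k}\le\eta_i/6\) for \(k\ge k_0\). The coordinate \(x_i^k\) is the soft threshold, at level \(s\lambda\), of \(x_i^{k-1}-s\ip{B_i}{\tilde y}\). Here \(\tilde y\) is \(y^k\), \(y^{k-1}\), or \(2y^k-y^{k-1}\). For \(k>k_0\), we have \(|\ip{B_i}{\tilde y}|\le\lambda-\eta_i/2\), so
\(|x_i^k|\le(|x_i^{k-1}|-s\eta_i/2)_+\).
The strict margin forces \(x_{*,i}=0\), and \eqref{seminorm} gives \(|x_i^{k_0}|\le D+s\eta_i/6\). Induction proves the deadline. For the flow, let \(s\downarrow0\).
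\end{proof}

\section{Shadowing of the subgradient flow}\label{sec:shadow}

We compare an orbit with a subgradient trajectory block by block. Holding the dual comparison point fixed on each block is a familiar device in descent--ascent analysis \cite{LJJ}. Here Theorem~\ref{thm:window} makes the errors summable over infinitely many blocks.

A \emph{block} is a nonempty set of integers \(I=(k_0,k_1]\), with \(k_0\ge0\). We write \(\bar x_I,\bar y_I,\bar v_I\) for the averages over \(I\).

\begin{lemma}[Objective at a block average]\label{lem:avg}
Let \(s=1\), \(I=(k_0,k_1]\), and \(\delta=\norm{Z^{k_1}-Z^{k_0}}_M\). For every \(r>0\),
\[
|I|\,p(\bar x_I)\le\sum_{k\in I}\Lambda_k+\delta\,(r+\norm{\bar v_I})+\frac{\delta^2}{2|I|\gamma(r)} .
\]
In particular, \(x^k\in\dom P\) for \(k\ge1\).
\end{lemma}

\begin{proof}
For \(y'\in Y\), inequality \eqref{profile} reads
\[
\Lag(x^k,y')-\Lag(Z_*)\le\Lambda_k-\ip{e^k}{y'-y_*}-\tfrac12\phi(\norm{y'-y^k}).
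\]
Sum over \(I\), noting that \(\norm{\sum_Ie^k}\le\delta\). Put \(\xi=(\norm{y'-\bar y_I}-r)_+\). Convexity, \eqref{elem}, and Jensen's inequality give
\[
|I|\bigl(\Lag(\bar x_I,y')-\Lag(Z_*)\bigr)
\le\sum_I\Lambda_k+\delta(\xi+r+\norm{\bar v_I})-\tfrac12|I|\gamma(r)\xi^2 .
\]
Maximize the right side over \(\xi\), and take the supremum over \(y'\).
\end{proof}

Define the nonincreasing function
\[
J(t)=\int_0^\infty r\log^+\frac1{t\gamma(r)}\,dr\in[0,\infty].
\]
For \(t\ge1/\gamma(1)\), the integrand vanishes on \([1,\infty)\). By dominated convergence, \eqref{log} implies \(J(t)\to0\) as \(t\to\infty\).

\begin{theorem}[Uniform shadowing]\label{thm:shadow}
There is an absolute constant \(C\) with the following property. Let \(0<\theta\le1\), and let \(t\in\T\), \(t>0\), satisfy
\begin{equation}\label{admissible}
\theta t\ge16s,\qquad J(\theta^2t/10)\le\theta^2D^2 .
\end{equation}
Then every orbit satisfies, for all \(h\in\T\),
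\[
\norm{x(t+h)-S_hx(t)}\le C\sqrt\theta\,D,\qquad \norm{y(t+h)-y_*}\le C\theta D .
\]
In particular, \eqref{log} implies \eqref{shadow}, with \(t,h\in\T\).
\end{theorem}

\begin{proof}
By Remark~\ref{rem:reduce}, it suffices to take \(s=1\). Put \(t_j=2^jt\) and \(m_j=2^j\lfloor t/4\rfloor\) for \(j\ge0\). Since \(t\ge16\), we have \(4m_j\le t_j\le5m_j\).

\emph{Step 1: amplitudes that escape damping.}
Let \(\varrho_j=\sup\{r>0:\theta^2m_j\gamma(r)<1\}\), with \(\sup\varnothing=0\). Then
\[
\sum_j\varrho_j^2=\int_0^\infty2r\,\#\{j:2^j\theta^2m_0\gamma(r)<1\}\,dr
\le\frac2{\log2}J(\theta^2m_0/2)\le3\theta^2D^2 .
\]
The numbers \(r_j=\varrho_j+2^{-j}\theta D\) therefore satisfy
\begin{equation}\label{radii}
\theta^2m_j\gamma(r_j)\ge1,\qquad\sum_jr_j^2\le C\theta^2D^2 .
\end{equation}
Theorem~\ref{thm:rate} and \eqref{elem}, with \(r=r_0\), give the dual estimate
\begin{equation}\label{vsmall}
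\norm{v^k}\le C\theta D\qquad(k\ge t).
\end{equation}

\emph{Step 2: square summability over dyadic times.}
Telescoping gives \(\sum_j\mathcal E(m_j)\le D^2\). By \eqref{Vbound} and \eqref{radii},
\(V(m_j)^2\le3r_j^2+\theta^2\mathcal E(m_j)\).
Apply \eqref{rec} with \(m=m_j\) and \(k=m_{j+2}\), and sum over \(0\le j\le j_1\). Absorbing the terms with coefficient \(25/32\) and letting \(j_1\to\infty\) gives \(\sum_jR(m_j)^2\le CD^2\). Hence \(\beta_j=r_j+\theta H(m_j)\) satisfies
\begin{equation}\label{beta}
V(m_j)\le2\beta_j,\qquad\sum_j\beta_j^2\le C\theta^2D^2 .
\end{equation}

\emph{Step 3: blocks.}
Let \(n_j=\lfloor\theta m_j/2\rfloor\). Since \(\theta m_j\ge2\), we have \(n_j\ge\theta m_j/4\). Partition \((t_j,t_{j+1}]\) into blocks of lengths between \(n_j\) and \(2n_j\). There are at most \(20/\theta\) of them. For such a block \(I=(k_0,k_1]\), inequality \eqref{osc} gives
\begin{equation}\label{blockosc}
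\max_{k\in I}\norm{Z^k-Z^{k_0}}_M\le\omega_{2n_j}(4m_j)\le C\beta_j .
\end{equation}
Put \(\alpha_I=\beta_j+\norm{\bar v_I}\). Since \(|I|\gamma(r_j)\ge1/4\), Lemma~\ref{lem:avg} yields
\begin{equation}\label{blockgap}
|I|\,p(\bar x_I)\le\sum_{k\in I}\Lambda_k+C\alpha_I^2 .
\end{equation}
The range \((t_j,t_{j+1}]\) lies in \((m_{j+2},4m_{j+2}]\). Over its blocks, the sum of \(\norm{\bar v_I}^2\) is therefore at most \(m_{j+2}V(m_{j+2})^2/n_j\le64\beta_{j+2}^2/\theta\). By \eqref{beta}, the sum over all blocks satisfies
\begin{equation}\label{alpha}
\sum_I\alpha_I^2\le C\theta D^2 .
\end{equation}

\emph{Step 4: the comparison trajectory.}
Let \(I_0\) be the first block, and set \(w(\tau)=S_{\tau-t}\bar x_{I_0}\) for \(\tau\ge t\). Equations \eqref{seminorm}, \eqref{vsmall}, and \eqref{blockosc} give
\begin{equation}\label{start}
\norm{w(t)-x^t}\le C\theta D,\qquad\norm{w(t)-x_*}\le CD .
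\end{equation}
By \eqref{diss} and \eqref{blockosc}, \(\sum_{I_0}\Lambda_k\le CD\beta_0\le C\theta D^2\). Since \(|I_0|\ge\theta t/20\), inequalities \eqref{blockgap} and \eqref{alpha} give \(t\,p(w(t))\le CD^2\). Integration by parts and \eqref{gf}, with \(z=x_*\), yield
\[
\int_t^\infty\tau\norm{\dot w}^2d\tau\le t\,p(w(t))+\int_t^\infty p(w)\,d\tau\le CD^2 .
\]
For \(I=(k_0,k_1]\), let \(\ell_I=\int_{k_0}^{k_1}\norm{\dot w}\,d\tau\). Since \(|I|\le\theta k_0\), the Cauchy--Schwarz inequality gives
\begin{equation}\label{ell}
\sum_I\ell_I^2\le C\theta D^2 .
\end{equation}

\emph{Step 5: summing the errors.}
Put \(\Theta_k=\frac12\norm{Z^k-(w(k),y_*)}_M^2\) and \(\chi^k=x^k+N^*v^k\). Let \(k\in I\). By \eqref{seminorm} and \eqref{blockosc}, \(\norm{\chi^{k-1}-\bar x_I}\le C\alpha_I\). Hence, almost everywhere on \([k-1,k]\), \eqref{gf} gives
\[
\frac d{d\tau}\tfrac12\norm{Z^{k-1}-(w,y_*)}_M^2=\ip{\dot w}{w-\chi^{k-1}}
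\le p(\bar x_I)-p(w)+C\alpha_I\norm{\dot w}.
\]
Integrate, and add \eqref{evi} with \(z=w(k)\). Since \(p(w)\) is nonincreasing,
\[
\Theta_k-\Theta_{k-1}\le p(\bar x_I)-\Lambda_k+C\alpha_I\int_{k-1}^k\norm{\dot w}\,d\tau .
\]
By \eqref{blockgap}, the net increase of \(\Theta\) across \(I\) is at most \(C(\alpha_I^2+\ell_I^2)\). Initially, \(\Theta_t\le C\theta^2D^2\) by \eqref{vsmall} and \eqref{start}. Thus \eqref{alpha} and \eqref{ell} give \(\Theta_k\le C\theta D^2\) at all block endpoints. Equations \eqref{blockosc} and \eqref{ell} extend this bound to every \(k\ge t\).

Finally, \(\norm{x^k-w(k)}\le\sqrt{2\Theta_k}+\norm{v^k}\) by \eqref{seminorm}. Nonexpansiveness and \eqref{start} give \(\norm{w(k)-S_{k-t}x^t}\le C\theta D\). This proves the primal estimate. Under \eqref{log}, each fixed \(\theta\) satisfies \eqref{admissible} for all large \(t\), which gives \eqref{shadow}.
\end{proof}

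Because the bound is uniform over starting points, it transfers convergence in both directions.

\begin{corollary}[Norm convergence depends only on \(P\)]\label{cor:strong}
Assume \eqref{log}, and fix one of the dynamics of Section~\ref{sec:prelim}. All its orbits converge in norm if and only if all trajectories of \(S_h\) converge in norm. In particular, all orbits converge in norm when \(P\) is even.
\end{corollary}

\begin{proof}
\emph{Step 1: from descent to saddle dynamics.}
If \(S_hx(t)\) converges as \(h\to\infty\) for every \(t>0\), then \eqref{shadow} shows that \(x\) is Cauchy. The dual component converges by Theorem~\ref{thm:rate}. For even \(P\), the hypothesis holds by \cite{Bruck}.

\emph{Step 2: the converse.}
Let \(w\) be a subgradient trajectory, and put \(D=\norm{w(0)-x_*}+1\). Fix \(\theta\) and a time \(t\) satisfying \eqref{admissible}. For \(\sigma>0\), start an orbit at \((w(\sigma),y_*)\). Summing \eqref{evi} gives
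\[
\norm{Z(t)-(w(\sigma),y_*)}_M^2\le2t\,p(w(\sigma)).
\]
The same inequality for one small resolvent step shows that the starting point lies in \(\overline{\dom A}\), so the bound also holds for the flow. For large \(\sigma\), it gives \(\norm{x(t)-w(\sigma)}\le C\theta D\). Theorem~\ref{thm:shadow} then yields
\(\norm{x(t+h)-w(\sigma+h)}\le C\sqrt\theta D\) for all \(h\in\T\).
Since \(x\) converges in norm and \(\dot w\to0\),
\[
\limsup_{\tau,\tau'\to\infty}\norm{w(\tau)-w(\tau')}\le C\sqrt\theta D .
\]
As \(\theta\) is arbitrary, \(w\) is Cauchy.
\end{proof}

\begin{corollary}[Fast dual limit on the infinite interval]\label{cor:fast}
Assume \eqref{log}. Fix \((x_0,y_0)\in\overline{\dom A}\) with \(x_0\in\dom P\). The semigroup solutions of \((\dot x_\eps,\eps\dot y_\eps)\in-A(x_\eps,y_\eps)\) from this point satisfy
\[
\lim_{\eps\downarrow0}\ \sup_{\tau\ge0}\norm{x_\eps(\tau)-S_\tau x_0}=0 .
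\]
\end{corollary}

\begin{proof}
In the variable \(\sqrt\eps\,y\), this is the flow of a problem with the same \(P\) and with profile \(\gamma(r/\sqrt\eps)/\eps\). The function \(J(t)\) becomes \(\eps J(t/\eps)\), and one \(D\) serves for all \(\eps\le1\). Hence any fixed \(t>0\) and \(\theta\) satisfy \eqref{admissible} for small \(\eps\). For \(\tau\le t\), \eqref{evi} and \eqref{gf} give
\[
\norm{x_\eps(\tau)-x_0}^2\le\eps\norm{y_0-y_*}^2+2tp(x_0),\qquad
\norm{S_\tau x_0-x_0}^2\le2tp(x_0).
\]
By Theorem~\ref{thm:shadow} and nonexpansiveness, the upper limit of the supremum is at most \(2\sqrt{2tp(x_0)}+C\sqrt\theta D\). Let \(t\) and \(\theta\) tend to zero.
\end{proof}

\begin{remark}[Rates and constant profiles]\label{rem:constant}
For \(\phi(r)=cr^q\), \(q\ge2\), Theorem~\ref{thm:shadow} gives a shadowing error \(O(t^{-1/(2q)})\). We do not claim that this rate is optimal. For a flow starting in \(\dom A\) with a constant profile, such as \eqref{lasso}, there is also a direct bound from the observed velocity. If \(w(\tau)=S_{\tau-t}x(t)\), then almost everywhere
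\[
\frac d{d\tau}\tfrac12\norm{x-w}^2\le P(x)-\Lag(x,y)\le\frac{\norm{\dot y}^2}{2\gamma}.
\]
Comparing the flow with its time shifts gives \(2\gamma\int_t^\infty\norm{\dot y}^2d\tau\le\norm{\dot Z(t+)}^2\). Hence
\(\sup_h\norm{x(t+h)-S_hx(t)}\le\norm{\dot Z(t+)}/(\sqrt2\,\gamma)\).
Both steps of this shortcut require a quadratic modulus.
\end{remark}

\section{Necessity of the logarithmic condition}\label{sec:counter}

Descent corrects a violated linear constraint by moving to its boundary. An undamped saddle flow moves twice as far and performs a reflection. If \eqref{log} fails, many small reflections at different time scales can escape damping and still add up to a displacement of order one. We use them to steer an orbit through an orthonormal sequence, as Hundal did for alternating projections \cite{Hundal}.

\begin{theorem}[Failure of shadowing]\label{thm:counter}
Suppose \eqref{log} fails, and fix \(s_0>0\). There is a bilinear problem on separable Hilbert spaces, with profile \(\gamma\) and a saddle point, such that:
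\begin{enumerate}
\item[(i)] every trajectory of \(S_h\) converges in norm;
\item[(ii)] from one starting point, the primal orbits of the flow and of the resolvent iterations with \(s\le s_0\) do not converge in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(0<\eps<1\) be a small absolute constant, and put \(\eps_i=2^{-i}\eps\) for \(i\ge1\).

\emph{Step 1: scales.}
We choose successive finite sets of positive integers \(K_i=\{j_i^-,\dots,j_i^+\}\) and amplitudes \(r_j>0\), nonincreasing on each \(K_i\), such that
\begin{equation}\label{scales}
s_02^{-j_1^-}\le\eps,\qquad 2^{j_i^+-j_{i+1}^-}\le\eps_i,\qquad
\sum_{j\in K_i}r_j^2=\tfrac12,\qquad 2^j\gamma(16r_j)\le\eps_i\quad(j\in K_i).
\end{equation}
First take \(j_i^-\) large enough. Put \(\varrho_j=\sup\{r\in(0,1]:2^j\gamma(r)<\eps_i\}\). These numbers are positive, because failure of \eqref{log} forces \(\gamma(0+)=0\). Moreover,
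\[
\sum_{j\ge j_i^-}\varrho_j^2=\int_0^12r\,\#\{j\ge j_i^-:2^j\gamma(r)<\eps_i\}\,dr=\infty .
\]
We can therefore choose \(j_i^+\) and \(c_i\le1/32\) so that \(r_j=c_i\varrho_j\) satisfies \eqref{scales}.

\emph{Step 2: the problem.}
Let \(\mathcal X\) be the orthogonal sum of a space with orthonormal basis \((u_i)_{i\ge1}\) and of spaces \(\mathcal X_i\) of dimension \(|K_i|-1\). The vector \((u_i-u_{i+1})/2\) has squared norm \(1/2\). Hence \(\R(u_i-u_{i+1})\oplus\mathcal X_i\) has an orthonormal basis \((\nu_j)_{j\in K_i}\) with
\[
\sum_{j\in K_i}r_j\nu_j=\tfrac12(u_i-u_{i+1}),\qquad\text{so that}\qquad
\nu_j-r_j(u_i-u_{i+1})\in\mathcal X_i .
\]
For \(j\ne l\), the product \(\ip{\nu_j}{\nu_l}\) equals \(-r_jr_l\) when the indices lie in adjacent sets, and is zero otherwise.

Let \(\mathcal Y=\ell^2(\bigcup_iK_i)\), with nonnegative cone \(Y\). Using \(\Psi\) from Lemma~\ref{lem:model}, define
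\[
(Bx)_j=2^{-j}\ip{\nu_j}x,\qquad \Lag(x,y)=\ip y{Bx}-\Psi(y)\quad\text{on }\mathcal X\times Y .
\]
This function has profile \(\gamma\), and the origin is a saddle point. Its operator is \(A=A_0+(0,\nabla\Psi)\). Here \(A_0(x,y)=(B^*y,\,\mathcal N_Y(y)-Bx)\) is monotone, and \(\mathcal N_Y\) is the normal cone.

\emph{Step 3: descent converges in norm.}
The conjugate of \(\Psi\) restricted to \(Y\) is finite and continuous. By the chain rule, a subgradient trajectory satisfies \(\dot w=-\sum_j2^{-j}\zeta_j\nu_j\) almost everywhere, where \(\zeta\) maximizes \(\Lag(w,\cdot)\) on \(Y\). Since \(\Psi\) increases strictly with the norm, \(\zeta_j=0\) whenever \(\ip{\nu_j}w\le0\). At such times \(\ip{\nu_j}{\dot w}\ge0\), by Step~2. Thus, once \(\ip{\nu_j}w\) is positive, it never becomes negative. For \(\tau<\tau'\), it follows that
\[
\ip{w(\tau)-w(\tau')}{w(\tau')}=\int_\tau^{\tau'}\sum_j2^{-j}\zeta_j(\sigma)\ip{\nu_j}{w(\tau')}\,d\sigma\ge0 .
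\]
Hence \(\norm{w(\tau)-w(\tau')}^2\le\norm{w(\tau)}^2-\norm{w(\tau')}^2\). This makes \(w\) Cauchy and proves (i).

\emph{Step 4: a reference curve.}
Define \(\hat Z\) in consecutive phases, with phase \(i\) lasting \(\pi2^{j_i^+}\). At time \(\tau\) after the start of phase \(i\), put \(\vartheta_j=\min\{2^{-j}\tau,\pi\}\) and
\[
\hat x=u_i-\sum_{j\in K_i}r_j(1-\cos\vartheta_j)\nu_j,\qquad
\hat y_j=r_j\sin\vartheta_j\quad(j\in K_i).
\]
All other dual coordinates are zero. This phase leads from \((u_i,0)\) to \((u_{i+1},0)\).

Let \(\mu=\sum_{j\in K_i}r_j^2(1-\cos\vartheta_j)\in[0,1]\). Then
\[
\ip{\nu_j}{\hat x}=
\begin{cases}
-r_j(1-\mu),&j\in K_{i-1},\\
r_j\cos\vartheta_j,&j\in K_i,\\
r_j\mu,&j\in K_{i+1},
\end{cases}
\]
and the remaining products vanish. Let a prime denote the right derivative. We have \(\hat x'=-B^*\hat y\). For \(j\in K_i\) with \(\vartheta_j<\pi\), we have \(\hat y_j'=(B\hat x)_j\). For every other \(j\notin K_{i+1}\), we have \(\hat y_j=\hat y_j'=0\) and \((B\hat x)_j\le0\). Only the coordinates in \(K_{i+1}\) leave a residual. Therefore
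\begin{equation}\label{residual}
-\hat Z'+f\in A_0(\hat Z),\qquad\norm f\le2^{-j_{i+1}^-}\quad\text{during phase }i .
\end{equation}

Divide phase \(i\) at the times \(\pi2^j\), \(j\in K_i\). On the piece ending at \(\pi2^j\),
\[
\norm{\hat y}^2\le r_j^2\sum_{l\ge j}\min\{1,\pi^24^{j-l}\}\le4r_j^2 .
\]
By Lemma~\ref{lem:model} and \eqref{scales}, \(\Psi(\hat y)\le8\eps_i2^{-j}r_j^2\) on that piece.

\emph{Step 5: sampling the curve.}
Fix \(0<s\le s_0\), and put \(\hat Z^k=\hat Z(ks)\). Every piece has length at least \(s\). Its number of grid points, multiplied by \(s\), is therefore at most twice its length. Step~4 and \eqref{scales} give
\[
s\sum_k\Psi(\hat y^k)\le C\eps,\qquad s\sum_k\norm{f(ks)}\le C\eps .
\]
The total variation of \(\hat Z'\) is at most \(6\sum_j2^{-j}r_j\le12\eps/s_0\). Replacing \(\hat Z'(ks)\) in \eqref{residual} by the backward difference quotient thus gives
\[
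\hat Z^{k-1}-\hat Z^k+sf^k\in sA_0(\hat Z^k),\qquad s\sum_k\norm{f^k}\le C\eps .
\]

\emph{Step 6: the true orbit.}
Let \(Z^k\) be the resolvent orbit from \((u_1,0)\), and put \(U^k=Z^k-\hat Z^k\). Convexity and \(\Psi\ge0\) give \(\ip{\nabla\Psi(y^k)}{\hat y^k-y^k}\le\Psi(\hat y^k)\). Monotonicity of \(A_0\) then yields
\[
\tfrac12\norm{U^k}^2-\tfrac12\norm{U^{k-1}}^2\le s\Psi(\hat y^k)+s\norm{f^k}\norm{U^k}.
\]
Since \(U^0=0\), the maximum \(\xi\) of \(\norm{U^k}\) over any finite initial range satisfies \(\xi^2\le C\eps(1+\xi)\). Hence \(\sup_k\norm{U^k}\le C\sqrt\eps\). Letting \(s\downarrow0\) gives the same bound for the flow.

The reference curve moves by at most \(\eps\) in one step. For sufficiently small \(\eps\), each of these primal orbits therefore comes within \(1/2\) of \(u_i\) near the start of phase \(i\). Since distinct \(u_i\) are at distance \(\sqrt2\), this proves (ii).
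\end{proof}

\begin{corollary}[Sharp criterion]\label{cor:iff}
Fix a positive nondecreasing \(\gamma\), and consider either the flow or the resolvent iteration with a fixed step. Over the class of Hilbert-space problems of Section~\ref{sec:prelim} with profile \(\gamma\) and a saddle point, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{log} holds.
\item[(b)] Every orbit of every problem satisfies \eqref{shadow}.
\item[(c)] For every problem, norm convergence of all subgradient trajectories implies norm convergence of all orbits.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:shadow} shows that (a) implies (b). Step~1 of Corollary~\ref{cor:strong} shows that (b) implies (c). Theorem~\ref{thm:counter} shows that (c) implies (a).
\end{proof}

\section{Conclusions}\label{sec:concl}

When a saddle point exists, uniform concavity in the dual variable gives a last-iterate dual rate and, for \(\ell^1\) penalties, deadlines for coordinates with strict margins. These bounds involve no rank condition and no dimension. Under the logarithmic condition \eqref{log}, the primal orbit also shadows the subgradient flow over the infinite future. Norm convergence from every starting point is then decided by the primal objective.

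The condition is necessary in the worst case for the flow and the exact resolvent. For PDHG and Douglas--Rachford splitting, we have proved only its sufficiency. The constants are not optimized, and relaxation, variable steps, and inexact solves are not treated.

\end{document}
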